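\documentclass[twocolumn,amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Nonexistence of smooth local dissipation principles\\ for Markov dynamics driven around long cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near equilibrium, the entropy production rate of a master equation decreases in time. Its proposed substitutes for driven systems have been refuted one at a time. We prove a general obstruction. Consider a smooth extensive observable that scales as the $d$-th power of the rates, $d\geq0$, and is local in the waiting times. Suppose that, for all waiting times, it has a nondegenerate minimum at the steady state and does not increase nearby. If the network is driven, however weakly, and its cycles of nonzero affinity are long enough in terms of $d$ and the range of locality, then $d$ is an even integer. In particular, such an observable can have the dimension of an entropy production rate only if its range is at least $1/25$ of the length of the shortest driven cycle. Every even $d$ occurs, through the relative entropy and the Fisher norms of the time derivatives of the distribution, whereas under detailed balance every integer occurs. On long driven rings nondegeneracy can be dropped: a continuously differentiable sum of finite-range terms with $d=1$, monotone in a fixed neighborhood of the steady state for all waiting times, is constant near that state.
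\end{abstract}

\maketitle

\section{Introduction}

Relaxation to equilibrium comes with two arrows of time. The free energy decreases, and close to equilibrium so does the rate at which it is dissipated. The second statement is the dynamical form of the principle of minimum entropy production \cite{klein,jiuli}. Attempts to carry it over to nonequilibrium steady states go back at least to Glansdorff and Prigogine \cite{glans}. Here we ask whether {\it any} local quantity with the physical dimension of an entropy production rate can play this role.

Consider a master equation $\dot p=Wp$ on a finite connected graph with $n\geq3$ states. The rates $w_{ij}$, from $j$ to $i$, are positive in both directions along each edge, and $p^\ast$ is the steady state. The relative entropy
\be
H=\sum_i p_i\ln (p_i/p^\ast_i)
\ee
never increases \cite{schnak}. Its rate of decrease is the nonadiabatic entropy production \cite{faces}, which is the total entropy production when detailed balance holds. Polettini and Esposito \cite{pe} showed that in a driven system this rate can grow, arbitrarily close to $p^\ast$. They showed the same for the Donsker-Varadhan functional, which Maes, Neto\v cn\'y and Wynants had put forward as a monotone quantity \cite{maes}. The departure of $\ddot H$ from its equilibrium form has since been turned into bounds on the steady dissipation \cite{auconi}.

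Each counterexample leaves room for a better candidate, and the general results known to us do not close that room. Gage {\it et al.}\ \cite{gage} ruled out a general variational principle for steady transport built from local forces and fluxes. Landauer \cite{landauer} showed that data near two metastable states cannot decide which is more probable. Convex Lyapunov functions that depend on $p$ and $p^\ast$ alone were characterized by Gorban \cite{gorban}, and they are the same with or without detailed balance. A dissipation function, however, depends on the rates, and could do so in a complicated way.

We first say what will count as a principle. A thermodynamic law should hold however long the system lingers in each state. We therefore fix the steady one-way fluxes $\phi_{ij}=w_{ij}p^\ast_j$, which we call the {\it network}, and consider all the generators
\be
w^m_{ij}=\phi_{ij}/m_j,\qquad m_j>0 .
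\ee
They share their jump probabilities and their cycle affinities $\sum\ln(w_{ij}/w_{ji})$. The mean waiting time in $j$ and its steady probability are proportional to the {\it weight} $m_j$. For Arrhenius rates, varying $m$ means varying the depths of the wells at fixed barriers and forces.

With $p_i\propto m_i(1+f_i)$ and $M=\mathrm{diag}\,m$, the master equation reads
\be
\dot f=-Af,\quad A=M^{-1}L,\quad (Lf)_i=\sum_j\phi_{ij}(f_i-f_j),
\ee
on the hyperplane $E_m=\{f: m\cdot f=0\}$. Stationarity gives $L^T\one=L\one=0$. The network is {\it driven} if some affinity is nonzero, or equivalently if $L\neq L^T$.

Take a quantity that is extensive, i.e.\ homogeneous of degree one in $(p,p^\ast)$, and of degree $d$ in the rates. Evaluated on the unnormalized vectors $m(1+f)$ and $m$, it becomes a function obeying
\be
F(\lambda m;f)=\lambda^{1-d}F(m;f),\qquad\lambda>0. \label{eq:dim}
\ee
We call any such function an {\it observable of dimension $d$}. Entropies have $d=0$, and entropy production rates and activities have $d=1$.

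Let $B_i(r)$ be the set of states within $r$ jumps of $i$. An observable has {\it range $R$}, a nonnegative integer, if each derivative $\psi_i=\partial F/\partial f_i$ depends on $m$ only through the weights in $B_i(R)$. This covers all sums of terms built from the probabilities, steady probabilities and exit rates of sets of diameter at most $R$. It also covers arbitrary nonlocal functions of the one-way fluxes $\phi_{ij}(1+f_j)$ and $\phi_{ij}$, which have range zero. Among the latter are the total and nonadiabatic entropy productions and the Donsker-Varadhan functional. We assume no continuity in $m$, and $F$ may be tailored to the network.

Finally, $F$ is a {\it Lyapunov observable} if it is $C^2$ in $f$ and, for every $m$:
\begin{itemize}
\item[(L1)] on $E_m$ it has a nondegenerate minimum at $f=0$;
\item[(L2)] $\dot F\leq0$ in some neighborhood of $0$ in $E_m$.
\end{itemize}
Its Hessian $Q(m)$ at $f=0$ then satisfies
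\be
f^TQf>0,\qquad f^TQAf\geq0\qquad(0\neq f\in E_m), \label{eq:lyap}
\ee
so $\frac12f^TQf$ is a Lyapunov observable of the same dimension and range.

\subsection{Results and plan of the paper}

Our main result is that locality forces the dimension to be an integer, and that driving removes the odd ones.

\begin{theorem}\label{main}
Let $F$ be a Lyapunov observable of dimension $d\geq0$ and range $R\geq1$. Put $k=\lfloor d/2\rfloor$ and $\rho=6^kR$.

(a) If no ball of radius $12\rho$ covers the network, then $d$ is an integer and $Q=(A^T)^k\hat QA^k$, where $f^T\hat Qf$ is a Lyapunov observable of dimension $d-2k$ and range $\rho$.

(b) If the network is driven and every cycle of nonzero affinity has more than $25\rho$ steps, then $d$ is an even integer.

(c) If the network is driven and its graph is a periodic hypercubic lattice with all sides longer than $25\rho$, then $d$ is an even integer.
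\end{theorem}

The size of the affinities plays no role. Part (b) applies, for instance, to the configuration graph of a lattice gas with nearest-neighbor hops that is pushed by a uniform field around a long ring, or placed between two distant particle reservoirs. There a cycle has nonzero affinity only if it carries a particle across the system. The proof occupies Sec.~\ref{theory}.

A principle valid for all master equations must hold on rings, where more can be said. We call $F$ {\it strictly local} of range $R\geq1$ if
\be
F=\sum_x\varphi_x(m_x,\ldots,m_{x+R};f_x,\ldots,f_{x+R}),
\ee
with each term obeying Eq.~(\ref{eq:dim}). In Sec.~\ref{degenerate} we dispense with (L1) and with second derivatives.

\begin{theorem}\label{ring}
On a driven ring with more than $25R$ states, let $F$ be strictly local, of range $R$ and dimension $0<d\leq1$. Suppose that, for some $\delta>0$ and all $m$, the terms $\varphi_x$ are $C^1$ for $\|f\|_\infty<\delta$, and $\dot F\leq0$ for all such $f$ in $E_m$. Then for each $m$, $F$ is constant near $f=0$.
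\end{theorem}

Both proofs use widely different waiting times, as does the example of Ref.~\cite{pe}. In Sec.~\ref{comparable} we show that this is unnecessary if one formula is to serve for rings of every length.

\begin{theorem}\label{two}
Fix $a>b>0$ and two weights $\mu_1\neq\mu_2$. On the rings with $\phi_{j+1,j}=a$ and $\phi_{j,j+1}=b$, let $F$ be strictly local of dimension $d$, with a $C^2$ term $\varphi_x=\varphi$ independent of $x$ and $n$. If (L1) and (L2) hold for all large $n$ and all $m\in\{\mu_1,\mu_2\}^n$, then $d$ is an even nonnegative integer.
\end{theorem}

In Sec.~\ref{fisher} we exhibit the monotone quantities that do exist. They show that every even dimension occurs, and that driving, locality and differentiability are each needed.

\subsection{\label{example}Example: Functions of the fluxes}

The case $d=1$, $R=0$ is elementary and needs no assumption on the cycles. Here $Q$ does not depend on $m$, and Eq.~(\ref{eq:lyap}) says that
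\[
\sum_j (Qf)_j(Lf)_j/m_j\geq0\quad\text{whenever } m\cdot f=0 .
\]
If $f$ takes both signs on the states other than $i$, we can send $m_i\to0$ while the other weights stay away from zero. Hence $(Qf)_i(Lf)_i\geq0$ on an open set that meets the hyperplane $(Lf)_i=0$, and the two linear forms are proportional. So $Q=\mathrm{diag}(t)L$ for some vector $t$. By symmetry $L^Tt=Q\one=0$, which makes $t$ constant, and $t\neq0$ by (L1). Therefore $L=L^T$.

Thus both candidates examined in Ref.~\cite{pe} fail on {\it every} driven network for some waiting times. This fits the experience of reaction network theory, where Lyapunov functions valid for all kinetics are usually piecewise linear \cite{maeda,robust}. The difficulty in Theorem~\ref{main} is that $Q$ may react to the weights, and may do so singularly where large and small weights meet.

\section{\label{theory}Theory and results: Nondegenerate minimum}

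\subsection{Fast regions}

We write $S^r$ for the set of states within $r$ jumps of a set $S$, and $e_i$ for the unit vectors. A matrix has {\it width $r$} if its entries vanish between states more than $r$ jumps apart. We say that $f$ is {\it harmonic} on $U$ if $(Lf)_j=0$ for $j\in U$, so that the occupations in $U$ are momentarily steady.

For complex $f$, stationarity gives
\be
\re f^\dagger Lf=\frac12\sum_{i,j}\phi_{ij}|f_i-f_j|^2 . \label{eq:dirichlet}
\ee
So the kernels of $L$ and $L^T$ consist of the constants. For a proper subset $U$, the block $L_{UU}$ is invertible, and stays so when an imaginary diagonal matrix is added. Arbitrary values outside $U$ therefore extend uniquely to a function harmonic on $U$. A linear form that vanishes on all these functions is a unique combination of the forms $(Lf)_j$, $j\in U$. We refer to this as {\it division by $L$}.

The first lemma isolates the contribution of a region to $\dot F$. The unknown terms at its boundary drop out if the state is steady there.

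\begin{lemma}\label{fast}
Let $F$ have dimension $d>0$ and range $R$. Suppose that, for all $m$, it is $C^1$ for $\|f\|_\infty<\delta$, with $\dot F\leq0$ for such $f$ in $E_m$. Let $\|f\|_\infty<\delta$, with $f$ not necessarily in $E_m$.

(i) If $f$ is harmonic on $S^{2R}\setminus S$ and takes both signs outside $S^R$, then for all $m$
\[
\sum_{j\in S}\psi_j(m;f)\,(Af)_j\geq0 .
\]

(ii) If $f$ is harmonic on $B_i(2R)$ and takes both signs outside it, then $\psi_i(m;f)=0$.
\end{lemma}

\begin{proof}
(i) Use the weights $\lambda m$ on $S^R$. Elsewhere use fixed weights $m'$ with $\sum_{j\notin S^R}m'_jf_j=0$. Then $f-c_\lambda\one$ is normalized for a constant $c_\lambda=O(\lambda)$, and subtracting it does not change $Lf$.

In $-\dot F$, the terms $j\in S^{2R}\setminus S$ vanish. The terms $j\notin S^{2R}$ involve only the weights $m'$, and stay bounded as $\lambda\to0$. The terms $j\in S$ involve only the weights $\lambda m$, and add up to
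\[
\lambda^{-d}\sum_{j\in S}\psi_j(m;f-c_\lambda\one)(Lf)_j/m_j .
\]
Multiply by $\lambda^d$ and let $\lambda\to0$.

(ii) Let $u$ be supported in $B_i(2R)$ and satisfy $Lu=e_i$ there. Part (i) with $S=\{i\}$ gives $s\,\psi_i(m;f+su)\geq0$ for small $s$ of either sign. The claim follows by continuity.
\end{proof}

\subsection{Lowering the dimension}

Up to the end of Lemma~\ref{reversal}, $F=\frac12f^TQf$ is a Lyapunov observable of dimension $d>0$ and range $R\geq1$, and no ball of radius $12R$ covers the network.

By Lemma~\ref{fast}(ii), $(Qh)_i$ vanishes on a nonempty open set of functions $h$ harmonic on $B_i(2R)$, hence on all of them. Division by $L$ gives
\be
Q=TL . \label{eq:T}
\ee
The matrix $T(m)$ has width $2R$ and degree $1-d$ in $m$, and its $i$-th row depends only on the weights in $B_i(R)$. In particular $Q\one=0$, and $Q$ has width $2R+1$.

Let $S$ be a ball of radius at most $8R$. At least two states lie outside $S^{2R+1}$. Changing $f$ there affects neither the sum in Lemma~\ref{fast}(i) nor harmonicity on $S^{2R}$, so the sign condition can be dropped. Treating real and imaginary parts separately, we get
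\be
D_S(m;f):=\re\sum_{j\in S}\overline{(Qf)_j}\,(Af)_j\geq0 \label{eq:D}
\ee
for every complex $f$ harmonic on $S^{2R}\setminus S$.

The obstruction to dividing $Q$ on the other side as well is the family of linear forms
\be
\tau_i(h)=(T^Th)_i,\qquad h\text{ harmonic on }B_i(6R).
\ee
For the entropy production at equilibrium, $Q=2L$ and $\tau_i(h)=2h_i$.

\begin{lemma}\label{invariant}
The forms $\tau_i$ do not depend on $m$. In particular, they all vanish if $d\neq1$.
\end{lemma}

\begin{proof}
The $i$-th column of $T$ depends only on the weights in $B_i(3R)$. So it suffices to compare two sets of weights that agree outside this ball. The difference $\Delta T$ has nonzero rows only in $B_i(4R)$, and nonzero columns only in $B_i(6R)$. Since $Q$ is symmetric,
\[
L^T\Delta T^Th=\Delta T\,Lh=0 .
\]
Thus $\Delta T^Th$ is constant. It vanishes outside $B_i(6R)$, so it is zero. The last claim follows because $\tau_i$ has degree $1-d$ in $m$.
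\end{proof}

\begin{lemma}\label{descent}
If all $\tau_i$ vanish, then $T^T=ZL$ with $Z$ symmetric and of width $6R$. Moreover $Q=A^T\hat QA$ with $\hat Q=MZM$, and $f^T\hat Qf$ is a Lyapunov observable of dimension $d-2$ and range $6R$.
\end{lemma}

\begin{proof}
Division by $L$ gives $Z$, of width $6R$ and degree $1-d$, whose $i$-th row depends only on the weights in $B_i(3R)$. Since $Q=L^TZL$ is symmetric, the bilinear form $Z-Z^T$ vanishes on the range of $L$, that is, on vectors of zero sum. For $j\in B_i(6R)$, choose $v\notin B_i(12R)$ and evaluate it on $e_i-e_v$ and $e_j-e_v$. This gives $Z_{ij}=Z_{ji}$.

The dimension and range of $\hat Q$ can be read off its definition. Finally, $A$ maps $E_m$ onto itself, and for $g=Af$ we have $g^T\hat Qg=f^TQf$ and $g^T\hat QAg=f^TQAf$. So $\hat Q$ inherits Eq.~(\ref{eq:lyap}).
\end{proof}

Unless $d=1$, then, $F$ is a local function of $\dot f$. It remains to understand the interval $0<d<2$.

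\subsection{Periodic forcing}

As in the theory of dissipative systems \cite{willems}, we test $F$ on periodic motions, for which stored quantities average out. We apply the forcing through a shell of fast states.

Fix $m$ and a state $i$, let $r=0$ or $r=6R$, and put
\[
C=B_i(r),\quad S=B_i(r+2R),\quad \Omega=B_i(r+6R).
\]
Let $m^\epsilon$ equal $m$ on $C$ and $\epsilon$ elsewhere. Given a real frequency $\omega$ and real values $g$ outside $\Omega$, define $f^\epsilon$ by
\be
(Lf^\epsilon)_j=\begin{cases}\ii\omega\, m^\epsilon_jf^\epsilon_j,& j\in S,\\ 0,& j\in\Omega\setminus S,\end{cases}
\ee
and $f^\epsilon=g$ outside $\Omega$. The solution is unique and smooth in $(\epsilon,\omega,m)$, including at $\epsilon=0$ and $\omega=0$.

The matrix $Q(m^\epsilon)-Q(\epsilon\one)$ is real and symmetric, and its rows vanish outside $C^R\subset S$. Its contribution to $\sum_{j\in S}\overline{(Qf)_j}f_j$ is therefore real, however singular it may be in $\epsilon$. Since $Af^\epsilon=\ii\omega f^\epsilon$ on $S$, it drops out of Eq.~(\ref{eq:D}), leaving
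\be
0\leq D_S(m^\epsilon;f^\epsilon)=\epsilon^{1-d}\sigma(\epsilon), \label{eq:supply}
\ee
where
\[
\sigma(\epsilon)=\re\Big[\ii\omega\sum_{j\in S}\overline{(Q(\one)f^\epsilon)_j}\,f^\epsilon_j\Big]
\]
is smooth at $\epsilon=0$.

Let $q_j=\ii\omega m_jf^0_j$ on $C$ and $q_j=0$ elsewhere, so that $Lf^0=q$ on $\Omega$. By Eq.~(\ref{eq:T}), $Q(\one)f^0=T(\one)q$ on $S$, and $T(\one)q$ vanishes outside $S$. Hence
\be
\sigma(0)=\re\big[\ii\omega\,q^\dagger\,T(\one)^Tf^0\big]. \label{eq:sigma0}
\ee

\begin{lemma}\label{nonzero}
If $0<d<2$, the forms $\tau_i$ do not all vanish. Consequently $d=1$.
\end{lemma}

\begin{proof}
Suppose they all vanish, and take $r=6R$. By Lemma~\ref{descent}, $q^\dagger T^Tf^0=q^\dagger Zq$ is real. So $\sigma(0)=0$, and
\[
D_S(m^\epsilon;f^\epsilon)=O(\epsilon^{2-d})\to0 .
\]

Let $K=QA+A^TQ$, and let $\kappa$ be its $i$-th row. This row is supported in $C'=B_i(4R)$ and depends only on the weights there. The form $D_S$ is nonnegative on a space containing both $f^\epsilon$ and $e_i$. Since $Qe_i$ and $Ae_i$ are supported in $S$, the Cauchy-Schwarz inequality reads
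\[
|\kappa\cdot f^\epsilon|^2\leq2K_{ii}\,D_S(m^\epsilon;f^\epsilon).
\]
We conclude that $\kappa\cdot f^0=0$, whatever the weights on $C\setminus C'$.

Take $g=1$, and $\omega\neq0$ so small that $f^0$ has no zero entry. Let $N$ be the $\Omega\times\Omega$ block of $L-\ii\omega\,\mathrm{diag}\,m^0$. For $j\in C\setminus C'$,
\[
\partial f^0/\partial m_j=\ii\omega f^0_j\,N^{-1}e_j .
\]
Hence $(N^T)^{-1}\kappa$ vanishes on $C\setminus C'$. Let $y$ be its restriction to $C'$, extended by zero. Then
\be
(L^T-zM)\,y=\kappa,\qquad z=\ii\omega, \label{eq:y}
\ee
on the whole network. Indeed, on $B_i(4R+1)$ only values in $C$ enter, and the truncation has not changed them. Elsewhere both sides vanish.

Restricted to $C'$, Eq.~(\ref{eq:y}) determines $y$ as a rational function of $z$. The full equation holds for infinitely many $z$, hence whenever $\det(L-zM)_{C'C'}\neq0$. If $A\xi=z\xi$ for such a $z$, then
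\[
(K\xi)_i=y^T(L-zM)\xi=0 .
\]

In the Appendix we find weights and an eigenvalue $z\neq0$ for which the determinant is nonzero for every ball of radius $4R$. The eigenvector then satisfies $K\xi=0$. But $\xi^\dagger K\xi=2(\re z)\,\xi^\dagger Q\xi$. Here $\re z>0$ by Eq.~(\ref{eq:dirichlet}), and $\xi^\dagger Q\xi>0$ by Eq.~(\ref{eq:lyap}), since $m\cdot\xi=0$. This is a contradiction. Lemma~\ref{invariant} now gives $d=1$.
\end{proof}

\subsection{Time reversal and odd dimensions}

The time-reversed dynamics is obtained by replacing $L$ with $L^T$. The case $d=1$ requires it to share the locally steady profiles of the original dynamics.

\begin{lemma}\label{reversal}
If $d=1$, then $(L^Th)_i=0$ for every $i$ and every $h$ harmonic on $B_i(6R+1)$.
\end{lemma}

\begin{proof}
Take $r=0$ and $m=\one$. Equations (\ref{eq:supply}) and (\ref{eq:sigma0}) give
\[
0\leq\sigma(0)=\omega^2\,\re\big[\,\overline{f^0_i}\,(T^Tf^0)_i\big].
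\]
As $\omega\to0$, $f^0$ tends to the harmonic extension of $g$. So $h_i\,\tau_i(h)\geq0$ for every real $h$ harmonic on $B_i(6R)$. Two linear forms with a nonnegative product are proportional, whence $\tau_i(h)=t_ih_i$ with $t=T^T\one$. Since $L^Tt=Q\one=0$, all $t_i$ have a common value $t_0$, and $t_0\neq0$ by Lemma~\ref{nonzero}.

If $h$ is harmonic on $B_i(6R+1)$, then $T^Th=t_0h$ at $i$ and at its neighbors. Therefore
\[
0=(TLh)_i=(L^TT^Th)_i=t_0\,(L^Th)_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Apply Lemmas~\ref{invariant} and \ref{descent} $k$ times. At each step the dimension is at least $2$. We reach a Lyapunov observable of range $\rho$ and dimension $d-2k\in[0,2)$. By Lemma~\ref{nonzero} this dimension is $0$ or $1$.

(b) Span $B_i(12\rho)$ by a tree of shortest paths from $i$. Every other edge inside the ball closes a cycle of at most $24\rho+1$ steps, whose affinity is zero. So there is a positive function $\eta$ on the ball with
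\[
\phi_{jl}\,\eta_l=\phi_{lj}\,\eta_j
\]
on all its edges. As the network is driven, the ball cannot cover it, and (a) applies.

Extend $\eta$ arbitrarily. It is harmonic on $B_i(12\rho-1)$, where $(L\eta)_j=\eta_j\sum_l(\phi_{jl}-\phi_{lj})=0$. If $d$ were odd, Lemma~\ref{reversal} applied to $\hat Q$ would give
\be
0=(L\eta)_i-(L^T\eta)_i=\eta_i\sum_j\frac{(\phi_{ij}-\phi_{ji})^2}{\phi_{ij}},
\ee
with the sum running over the neighbors of $i$. Since $i$ is arbitrary, the network would satisfy detailed balance.

(c) Again (a) applies. Suppose $d$ is odd. Unroll the lattice, with $i$ at the origin. Arbitrary values on the hyperplanes $x_1=0$ and $x_1=1$ extend, layer by layer, to a harmonic function. The ball $B_i(6\rho+2)$ embeds in the periodic lattice. So any values on $i$ and its neighbors with $(Lh)_i=0$ extend to a function harmonic on $B_i(6\rho+1)$. By Lemma~\ref{reversal}, the $i$-th row of $L^T$ is a multiple of that of $L$. Their diagonal entries agree, so $L=L^T$, a contradiction.
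\end{proof}

\section{Additional topics}

\subsection{\label{degenerate}Degenerate minimum}

We now prove Theorem~\ref{ring}. The plan is to steer a segment of the ring from the steady state to any nearby state, and back. We will find that $F$ cannot increase in either direction.

Unroll the ring, so that $L$, $\varphi_x$ and $\psi_j$ act on sequences indexed by $\mathbb Z$. A window of at most $12R+3$ sites fits into the ring with two sites to spare. Lemma~\ref{fast} thus applies in such windows without the sign condition.

For any smooth path $f(t)$, not necessarily a solution, define
\[
\theta_y=\sum_{x\leq y<j}\frac{\partial\varphi_x}{\partial f_j}\,f_j'(t).
\]
It involves only the sites in $(y-R,y+R]$. Sorting the pairs $(x,j)$ gives, for $y_0<y$,
\be
\frac{d}{dt}\sum_{y_0<x\leq y}\varphi_x=\sum_{y_0<j\leq y}\psi_jf_j'+\theta_y-\theta_{y_0}. \label{eq:balance}
\ee

{\it Harmonic loops supply nothing.} Orient the ring along the steady current, and define $\eta>0$ by $\phi_{j,j+1}\eta_{j+1}=\phi_{j+1,j}\eta_j$. This sequence increases, and $\eta_{j+n}=e^{\mathcal A}\eta_j$, where $\mathcal A>0$ is the affinity. The harmonic sequences are $c+s\eta$.

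Take unit weights and a small closed curve $(c(t),s(t))$, and put $I_y(c,s)=\oint\theta_y\,dt$. By Lemma~\ref{fast}(ii), $\psi_j=0$ along the curve for $j\leq y$. Equation (\ref{eq:balance}) and periodicity then give
\[
I_y(c,s)=I_{y-n}(c,s)=I_y(c,e^{-\mathcal A}s).
\]
Iterating, and using the continuity of the derivatives of $\varphi_x$, we get
\be
I_y(c,s)=I_y(c,0)=0 . \label{eq:loop}
\ee
The last integral vanishes because the curve lies on a line. This is the step that needs the driving.

{\it Steering.} Fix $m$, and a small $u$ supported in $[-R,R]$. Let $m^\epsilon$ equal $m$ on $[-3R,3R]$ and $\epsilon$ on the rest of the ring, and let $S=[-4R,4R]$. Given two smooth functions $f_0(t)$ and $f_1(t)$, the equations
\be
(Lf)_j=\begin{cases}-m^\epsilon_jf_j',& j\in S,\\ 0,& j\notin S,\end{cases} \label{eq:flat}
\ee
determine all other $f_j(t)$ recursively, as polynomials in $\epsilon$. This is the parametrization by flat outputs of control theory \cite{flat}.

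Let $v(t)=e^{-(t-1)A}u$, computed on the ring with the original weights. Let $\chi$ be smooth, equal to $0$ near $t=0$ and to $1$ near $t=1$. Choose $f_0=\chi v_0$ and $f_1=\chi v_1$. Then $f(0)=0$.

Near $t=1$ we have $f_j=v_j$ for $|j|\leq3R+1$. For $|j|=3R$ and $|j|=3R+1$, these functions have a zero of order at least $2R$ at $t=1$, because $A$ has width one. On each side, the rest of the recursion differentiates only $R$ times. Hence $f(1)=u$ on all of $\mathbb Z$, for every $\epsilon\geq0$. On any fixed window, $f(t)=O(\|u\|)$ uniformly in $t,\epsilon\in[0,1]$.

By Eq.~(\ref{eq:flat}) and Lemma~\ref{fast}(i), with weights $m^\epsilon$, we have $\sum_{j\in S}\psi_jf_j'\leq0$. Integrate Eq.~(\ref{eq:balance}) with $y=4R$ and $y_0=-4R-1$. The terms $\varphi_x$ affected by $u$ involve only the original weights, while $\theta_y$ and $\theta_{y_0}$ involve only the weight $\epsilon$. So
\[
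F(m;u)-F(m;0)\leq\epsilon^{1-d}\int_0^1(\theta_y-\theta_{y_0})\,dt ,
\]
with the integrand now evaluated at unit weights.

As $\epsilon\to0$, the path converges in $C^1$, near each of the two cuts, to a small closed curve of harmonic sequences. By Eq.~(\ref{eq:loop}) the integral tends to zero. Since $d\leq1$, we obtain $F(m;u)\leq F(m;0)$.

Using $e^{-tA}u$ and $1-\chi$ instead gives a path from $u$ to $0$, and the opposite inequality. Thus $\psi_0(m;u)=0$ for all small $u$ supported in $[-R,R]$. As $\psi_0$ depends on no other site, it vanishes near $f=0$. The origin was arbitrary, and Theorem~\ref{ring} follows. \qed

\subsection{\label{comparable}Comparable waiting times}

To prove Theorem~\ref{two}, we send a long wave across a step in the weights.

Where the weight is constant and equal to $\mu$, $Q$ multiplies the sequence $z^j$ by $\mu^{1-d}c(z)$, for a Laurent polynomial with $c(z)=c(1/z)$. By (L1), $c$ is positive at the nontrivial $n$-th roots of unity for all large $n$. So there is an integer $k\geq0$ with
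\[
c(e^{\ii\vartheta})=c_0\vartheta^{2k}+O(\vartheta^{2k+2}),\qquad c_0>0 .
\]
Similarly, $L$ multiplies $z^j$ by $\ell(z)=a(1-1/z)+b(1-z)$. Put $J=a-b$. For small $\omega>0$ and $\alpha=1,2$, the equation $\ell(z)=\ii\omega\mu_\alpha$ has the roots
\[
z_\alpha=e^{\ii\omega\mu_\alpha/J+O(\omega^2)},\qquad \tilde z_\alpha=a/(bz_\alpha).
\]

Give weight $\mu_1$ to the sites $j\leq0$ of $\mathbb Z$, and $\mu_2$ to the others. A solution of $A\xi=\ii\omega\xi$ is
\[
\xi_j=\begin{cases}z_2^{\,j},& j\geq0,\\ (1-\beta)z_1^{\,j}+\beta\tilde z_1^{\,j},& j\leq1,\end{cases}
\]
with $\beta=(z_2-z_1)/(\tilde z_1-z_1)=O(\omega)$. Let $f_j=\chi(j/N)\xi_j$, where $N=\omega^{-3/2}$ and $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. Two distant copies of this configuration, with opposite signs, form a normalized perturbation of a long ring. So (L2) gives
\be
0\leq\re f^\dagger QAf=\re (Qf)^\dagger(A-\ii\omega)f . \label{eq:packet}
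\ee

Only sites with $|j|$ of order $N$ contribute to the last expression. There the term in $\tilde z_1$ is exponentially small, and $|\xi_j|\to1$ as $\omega\to0$. Expand $\chi$ to order $2k$. Its $s$-th derivative contributes $O(\omega^{2k-s}N^{-s})$ to $(Qf)_j$, and the remainder is $O(N^{-2k-1})$. Since $\omega N\to\infty$, on the side with weight $\mu_\alpha$ we have, uniformly,
\begin{align*}
(Qf)_j&=c_0\,\mu_\alpha^{1-d}(\omega\mu_\alpha/J)^{2k}\,\xi_j\,[\chi(j/N)+o(1)],\\
(Af-\ii\omega f)_j&=J(\mu_\alpha N)^{-1}\,\xi_j\,[\chi'(j/N)+o(1)].
\end{align*}
The integral of $\chi\chi'$ is $1/2$ on the left and $-1/2$ on the right. So Eq.~(\ref{eq:packet}) becomes
\[
0\leq\tfrac12c_0J^{1-2k}\omega^{2k}\big[\mu_1^{2k-d}-\mu_2^{2k-d}+o(1)\big].
\]
The same holds with $\mu_1$ and $\mu_2$ exchanged, hence $d=2k$. \qed

The two waiting times may be arbitrarily close. The price is that the ring must be long, so that its total affinity is large.

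\subsection{\label{fisher}What survives: The Fisher information}

Every even dimension occurs on every network. For $d=0$ we have $H$. For $d=2k\geq2$, take
\be
I_k=\sum_i\frac{(\partial_t^kp_i)^2}{p_i},
\ee
which has range $2k-1$ and satisfies (L1). The same stochastic matrix propagates $p$ and $\partial_t^kp$, so $I_k$ is nonincreasing by the Cauchy-Schwarz inequality. The first of these is the Fisher information with respect to time, whose monotonicity is known \cite{ito}. Under the hypotheses of Theorem~\ref{main}(b) or (c), it has the smallest positive dimension that a Lyapunov observable of the given range can have.

{\it Driving is needed.} If $L=L^T$, then $f^TMA^df$ is a Lyapunov observable of range at most $d$ for every integer $d\geq0$. For $d=1$ it is the entropy production, to second order.

{\it Locality is needed.} On any network,
\[
F=\int_0^\infty\sum_im_i\dot f_i(t)^2\,dt ,
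\]
as a function of the initial state, is a Lyapunov observable of dimension one. Under detailed balance it equals $\frac12f^TLf$. On a ring of $n$ states, the smallest range of a Lyapunov observable of dimension one is therefore $0$ at zero affinity, and lies between $n/25$ and $n/2$ at any other affinity.

{\it Differentiability is needed.} The matrix $e^{-tA}$ averages, preserves $m$, and propagates $\dot f$. By Jensen's inequality, $\sum_im_i|\dot f_i|^d$ is nonincreasing for every $d\geq1$. For $d=1$ this is the classical Lyapunov function $\sum_i|\dot p_i|$ of compartmental systems \cite{maeda}, which escapes Theorem~\ref{ring} only through its corners. For $d>1$ it is $C^1$, so the bound $d\leq1$ in that theorem is sharp.

\section{Conclusions and perspectives}

The failure found by Polettini and Esposito is shared by all smooth, local, extensive dissipation functions with a nondegenerate minimum, once the driven cycles are long compared with their range. Monotonicity for all waiting times makes such a function vanish to first order on locally steady profiles. With the dimension of a rate, this is possible only if those profiles are also steady for the time-reversed dynamics. Within this class the principle of minimum entropy production has no continuation away from detailed balance, however small the affinity. The next monotone quantity after the relative entropy has the dimension of a Fisher information.

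Several questions remain. For general networks with short driven cycles, Lemma~\ref{reversal} gives a necessary condition, but we have no complete criterion. We removed the nondegeneracy assumption only on rings. Our theorems concern monotonicity throughout a neighborhood of the steady state, and do not address monotonicity that sets in only at late times. Nor do they cover observables containing an external time scale, which violate Eq.~(\ref{eq:dim}). Finally, it would be interesting to find the corresponding statement for diffusions, where a differential expression has zero range and no condition on the length of cycles should be needed.

\appendix

\section{An eigenvalue that belongs to no ball}

We construct the weights used in Lemma~\ref{nonzero}. Choose states $u$ and $v$ more than $8R$ jumps apart. Set $m_u=1$ and $m_v=s>0$, and for the moment set the other weights to zero.

The Schur complement of $L$ on $\{u,v\}$ has rank one and vanishing row and column sums. It therefore equals
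\[
\gamma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\gamma\neq0 .
\]
So $\det(L-zM)$ has the simple nonzero root $z_s=\gamma(1+1/s)$.

A ball $C'$ of radius $4R$ contains at most one of $u$ and $v$. Hence $\det(L-zM)_{C'C'}$ is a polynomial of degree at most one, nonzero at $z=0$. Its root, if there is one, is $\alpha$ or $\alpha/s$, with $\alpha$ independent of $s$. This coincides with $z_s$ for at most one $s$.

There are finitely many balls, so we can fix $s$ such that none of these determinants vanishes at $z_s$. Now make the other weights small and positive. The simple root moves continuously, and the determinants stay nonzero at it.

\end{document}
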